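# Short Proofs on Boundedness of Quadratic Dynamics with Energy-Preserving Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced-order models of incompressible flow are often quadratic systems whose nonlinearity preserves energy. Schlegel and Noack proposed that, if such a system is bounded and its nonlinearity is effective, then some coordinate shift makes its symmetric linear part negative semidefinite. Liao, Hemati and Seiler defined effectiveness through invariant subspaces and showed that the statement is true in dimension two and false in higher dimensions. We give short proofs of both results. In dimension two, with a nonzero nonlinearity, a dimension count gives a shift for which the symmetric linear part is a multiple of the identity. In each dimension $n\ge 3$, we give an explicit counterexample with a diagonal quadratic Lyapunov function that satisfies $\dot V=-2V$.

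## 1 Introduction

Galerkin models of incompressible flow have constant, linear and quadratic terms. For many boundary conditions, the quadratic term moves energy between modes without changing the total [7]. A basic requirement on such a model is that its trajectories ultimately stay in a fixed ball.

The usual test uses the energy measured from a shifted origin. Schlegel and Noack [7] showed that the system is bounded if some shift makes the symmetric part of the linear term negative definite. Earlier, Bose, Cover and Reneke [2,3] gave sufficient conditions in terms of the energy production at the zeros of the nonlinearity. Tests based on weighted energies were developed by Goyal, Pontes Duff and Benner [4] and by Bhattacharjee, Liao, Seiler and Hemati [1].

Schlegel and Noack also proposed a converse for systems with an effective nonlinearity. Liao, Hemati and Seiler [6] stated it precisely and showed that it holds for $n=2$ and fails for $n\ge3$. Theirs is the only earlier proof known to us. For $n=2$, they rotate the system to a canonical form, prove that a semidefinite program is invariant under the rotation, solve a matrix inequality, and estimate the growth of one coordinate. For $n=3$, they use a quartic Lyapunov function, verified through the numerical eigenvalues of two $4\times4$ matrices, and a case analysis of subspaces. For $n>3$, they note that the example can be augmented.

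This paper simplifies both parts. First, the planar result is reduced to the fact that quadratic forms in two variables form a three-dimensional space. Second, one explicit family of counterexamples covers every $n\ge3$, and each of its required properties is checked by hand in a few lines. The proofs use only elementary linear algebra and calculus.

Section 2 gives the definitions and states the theorem. Section 3 treats two-dimensional systems, Section 4 gives the counterexamples, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Energy-Preserving Quadratic Dynamics

We study systems on $\mathbb R^n$ of the form

$$
\dot x=c+Lx+\phi(x),\qquad \phi_i(x)=x^\top Q^{(i)}x. \tag{1}
$$

Here $c\in\mathbb R^n$, $L\in\mathbb R^{n\times n}$, and each $Q^{(i)}$ is a real symmetric matrix. Throughout, $\phi$ is *energy-preserving*:

$$
x^\top\phi(x)=0\quad\text{for all }x\in\mathbb R^n. \tag{2}
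$$

The Euclidean norm is written $\|\cdot\|$, and $e_1,\dots,e_n$ is the standard basis.

For a shift $m\in\mathbb R^n$, the variable $y=x-m$ satisfies $\dot y=d(m)+A(m)y+\phi(y)$. Here $d(m)=c+Lm+\phi(m)$, and the $i$th row of $A(m)-L$ is $2m^\top Q^{(i)}$. The *symmetric linear part* is $A_s(m)=\frac12(A(m)+A(m)^\top)$. By (2),

$$
\frac12\frac{d}{dt}\|y\|^2=d(m)^\top y+y^\top A_s(m)y. \tag{3}
$$

In particular, solutions grow at most exponentially and exist for all $t\ge0$.

Differentiating (2) in the direction $m$ gives $m^\top\phi(x)+2\sum_i x_i\,m^\top Q^{(i)}x=0$. The second term equals $x^\top(A(m)-L)x$. This recovers the formula for $A_s(m)$ from [7]:

$$
x^\top A_s(m)x=x^\top Lx-m^\top\phi(x)\quad\text{for all }x,m\in\mathbb R^n. \tag{4}
$$

### 2.2 Boundedness

As in [6], boundedness means global uniform ultimate boundedness [5, Section 4.8].

**Definition 1.** System (1) is *bounded* if there are $\beta>0$ and a function $T:[0,\infty)\to[0,\infty)$ such that every solution has $\|x(t)\|\le\beta$ for all $t\ge T(\|x(0)\|)$.

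### 2.3 Sufficient and Necessary Conditions

If $A_s(m)\prec0$ for some $m$, then (3) shows that the system is bounded. This is the sufficient condition of [7]. The proposed converse has an additional hypothesis, which we take in the form given in [6].

**Definition 2.** The nonlinearity of (1) is *effective* if there is no linear subspace $\mathcal V\ne\{0\}$ of $\mathbb R^n$ such that

$$
\phi(x)=0\quad\text{and}\quad c+Lx\in\mathcal V\qquad\text{for all }x\in\mathcal V.
$$

Taking $\mathcal V=\mathbb R^n$ shows that an effective nonlinearity is not identically zero. The proposed necessary condition is the following statement.

> **(N)** If system (1) is bounded and its nonlinearity is effective, then $A_s(m)\preceq0$ for some $m\in\mathbb R^n$.

### 2.4 Problem Statement and Overview

For $n=1$, condition (2) forces $\phi\equiv0$, so (N) is vacuous. The remaining dimensions are settled by the main result of [6], which we state with an explicit decay estimate added.

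**Theorem 3.** *Statement (N) is true for $n=2$ and false for every $n\ge3$. More precisely:*

*(a) Let $n=2$ and $\phi\not\equiv0$. If system (1)–(2) is bounded, then $A_s(m)\preceq0$ for some $m\in\mathbb R^2$.*

*(b) For every $n\ge3$, there is a system (1)–(2) with $c=0$ such that:*

1. *every solution satisfies $\|x(t)\|\le2e^{-t}\|x(0)\|$ for $t\ge0$, so the origin is globally exponentially stable and the system is bounded;*
2. *the nonlinearity is effective;*
3. *$A_s(m)$ has a positive eigenvalue for every $m\in\mathbb R^n$.*

Both parts rest on (4), which says that a shift changes the form $x^\top Lx$ by a linear combination of the components of $\phi$. In the plane, this freedom reduces the form to a multiple of $\|x\|^2$. On the other hand, no shift changes the form at a zero of $\phi$.

## 3 Analysis in Two Dimensions

We first choose a shift and then apply the energy balance (3).

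### 3.1 A Scalar Form

**Lemma 4.** *If $n=2$ and $\phi\not\equiv0$, then $A_s(m)=\lambda I$ for some $m\in\mathbb R^2$ and $\lambda\in\mathbb R$.*

**Proof.** We claim that the quadratic forms $\phi_1(x)$, $\phi_2(x)$ and $\|x\|^2$ are linearly independent. Suppose that

$$
u^\top\phi(x)+\mu\|x\|^2=0\quad\text{for all }x.
$$

If $u\ne0$, then setting $x=u$ and using (2) gives $\mu=0$. Thus $\phi(x)$ is orthogonal to both $u$ and $x$. It therefore vanishes off the line $\mathbb Ru$, and by continuity everywhere, a contradiction. Hence $u=0$, and then $\mu=0$.

The space of quadratic forms on $\mathbb R^2$ has dimension three, so these forms are a basis. Write $x^\top Lx=m^\top\phi(x)+\lambda\|x\|^2$. Then (4) gives $A_s(m)=\lambda I$. ∎

### 3.2 Proof of Theorem 3(a)

Take $m$ and $\lambda$ from Lemma 4, and suppose that $\lambda>0$. By (3), whenever $y\neq0$,

$$
\frac{d}{dt}\|y\|\ge\lambda\|y\|-\|d(m)\|.
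$$

The right side is at least $1$ when $\|y\|\ge r:=(1+\|d(m)\|)/\lambda$. A solution with $\|y(0)\|>r$ therefore has $\|y(t)\|\ge r+t$ for all $t\ge0$. Since $x=y+m$, this contradicts boundedness. Hence $\lambda\le0$, that is, $A_s(m)\preceq0$. ∎

## 4 A Counterexample in Every Dimension $n\ge3$

Let $P=\operatorname{diag}(1,\dots,1,4)$. Let $S$ be the skew-symmetric matrix with $S_{i,i+1}=1$ and $S_{i+1,i}=-1$ for $1\le i<n$, and all other entries zero. Consider system (1) with

$$
c=0,\qquad L=SP-I,\qquad \phi(x)=(x_1x_2,\,-x_1^2,\,0,\dots,0)^\top. \tag{5}
$$

Condition (2) holds because $x^\top\phi(x)=x_1^2x_2-x_2x_1^2=0$. For $n=3$, the system is

$$
\dot x=\begin{bmatrix}-1&1&0\\-1&-1&4\\0&-1&-1\end{bmatrix}x+\begin{bmatrix}x_1x_2\\-x_1^2\\0\end{bmatrix}.
$$

### 4.1 Verification of the Counterexample

We check the three properties in the order used in [6], beginning with stability.

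**Lemma 5.** *Every solution of (5) satisfies $\|x(t)\|\le2e^{-t}\|x(0)\|$ for $t\ge0$. In particular, the system is bounded.*

**Proof.** Let $V(x)=x^\top Px$. Since $n\ge3$, the last component of $\phi$ is zero, so $P\phi=\phi$. By (2) and the skew-symmetry of $S$,

$$
\tfrac12\dot V=(Px)^\top S(Px)-x^\top Px+x^\top\phi(x)=-V.
$$

Therefore

$$
\|x(t)\|^2\le V(x(t))=e^{-2t}V(x(0))\le4e^{-2t}\|x(0)\|^2.
$$

Definition 1 holds with $\beta=1$ and $T(s)=\ln(1+2s)$. ∎

Effectiveness follows from the standard observability argument for a chain of states.

**Lemma 6.** *The nonlinearity of (5) is effective.*

**Proof.** Let $\mathcal V$ be a subspace on which $\phi$ vanishes and for which $L\mathcal V\subseteq\mathcal V$. Since $\phi_2(x)=-x_1^2$, the first coordinate vanishes on $\mathcal V$. Suppose that the first $k$ coordinates vanish on $\mathcal V$, where $1\le k<n$. For $x\in\mathcal V$ we have $Lx\in\mathcal V$, and $L$ is tridiagonal, so

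$$
0=(Lx)_k=L_{k,k+1}\,x_{k+1}.
$$

As $L_{k,k+1}\in\{1,4\}$, the next coordinate also vanishes on $\mathcal V$. By induction, $\mathcal V=\{0\}$. ∎

It remains to evaluate (4) at a zero of the nonlinearity.

**Lemma 7.** *For system (5), $A_s(m)$ has a positive eigenvalue for every $m\in\mathbb R^n$.*

**Proof.** Let $v=e_{n-1}+e_n$. Since $n\ge3$, we have $v_1=0$ and hence $\phi(v)=0$. By (4),

$$
v^\top A_s(m)v=v^\top Lv=-1+4-1-1=1>0.\qquad∎
$$

Lemmas 5–7 prove Theorem 3(b).

### 4.2 Relation to Earlier Work

System (5) differs from the counterexample of [6], and it combines several known ingredients. Schlegel and Noack [7] observed that a stable non-normal *linear* system can be bounded while failing their test. The lower-right $2\times2$ block of $L$ is such a system. We place it inside the hyperplane $x_1=0$ on which $\phi$ vanishes, so that no shift can alter it. This is possible once $n\ge3$. The chain then couples the block to $x_1$, which makes the nonlinearity effective.

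The nonlinearity in (5) is the planar canonical form of [6], padded with zeros. Testing at a zero of $\phi$ is also the method of [6], and the role of these zeros appears already in [2,3]. The calculation in Lemma 5 is an instance of the weighted-energy method of [4,1]. Indeed, $L=(S-P^{-1})P$ has the form used in [4] to construct stable models.

The original discussion of effectiveness in [7] refers to invariant manifolds on which $\phi$ vanishes, rather than to subspaces. System (5) has no such manifold other than the origin. If $\phi(x(t))=0$ on an open time interval, then $x_1=0$ and $\dot x=Lx$ there. The induction of Lemma 6, with $(Lx)_k=\dot x_k=0$, gives $x=0$ on that interval.

## 5 Conclusion

We have given elementary proofs of the theorem of Liao, Hemati and Seiler that (N) holds for $n=2$ and fails for every $n\ge3$. For a planar system with nonzero nonlinearity, a shift reduces the symmetric linear part to a scalar, and boundedness forces that scalar to be nonpositive. In higher dimensions, the zero set of an effective nonlinearity can contain a plane on which the energy grows transiently. Our examples satisfy the weighted-energy conditions of [4,1], so they do not address whether those more general conditions are necessary.
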